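\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\F}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\NC}{\mathrm{NC}}
\begin{document}
\title{\textbf{On The Limit Of Generic Identification Of Latent Factors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent latent factors, each active with probability $p$, are observed through a grid of bits, each of which is the OR of some factors. How well can a generic identifier recover the activation of one factor, if it has to be evaluated efficiently? The conjunction of the bits that the factor activates is easy to learn, and it errs at most $\max\{1,(1-p)/p\}$ times as often as the Bayes rule. For every $p<1/2$ we prove that this ratio is optimal among identifiers of polynomial size if and only if one-way functions exist in $\NC^1$. The lower bound holds on grids of bounded fan-in and for observations drawn from the model itself.
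\end{abstract}

\section{Introduction}

We first fix the model and collect the tools. We then give a procedure that identifies a latent factor on any grid, and state the main theorem: no efficient identifier has a better guarantee, provided one-way functions exist in $\NC^1$. This assumption is also necessary. The theorem is proved first for rare factors and then for any activation probability.

The question comes from Gouedard \cite{Gou}, who asks for a generic identifier built from labelled observations. He grows conjunctions of bits inside a threshold circuit, the firing graph. His benchmark is the \emph{signature} of the factor, the conjunction of all the bits that it activates. The signature ignores the rest of the grid, although the rest may show that no other factor could have activated these bits. One would expect a richer firing graph to use this information. We show that the information can be almost complete and still be useless to every circuit of polynomial size. For $p=0.3$, the value used in the simulations of \cite{Gou}, we obtain grids whose Bayes error is below $0.13$, while every efficient identifier has error above $0.299$. Ignoring the grid gives error $0.3$.

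The model is the deterministic case of two-layer noisy-OR networks \cite{Shwe}. It is also non-adaptive group testing, where the signature is the COMP decoder \cite{AJS}. Classical hardness results for inference concern worst-case observations, both in general Bayesian networks \cite{Coo,DL} and for exact probabilities in OR networks \cite{KMRRSS}. For typical observations, Coja-Oghlan et al.\ \cite{CGHWZ} prove lower bounds for detection in random designs against low-degree polynomials. Goldreich and Izsak \cite{GI} construct monotone one-way functions, with circuits of many layers. We know of no earlier result that determines the best efficient ratio, or that derives hardness for one layer of OR gates from general one-way functions in $\NC^1$.

The proof makes one layer of OR gates carry out a secure computation, and it borrows several ideas. Local encodings of linear maps come from Applebaum, Ishai and Kushilevitz \cite{AIK,AIK2}. Protection by concatenation follows quantum fault tolerance \cite{Shor,AB} and private circuits \cite{AIS}. Our basic gadget is a classical analogue of fusion and parity encoding in linear optics \cite{BR,RHG}. We use standard secret sharing \cite{Sha,BL,BGW,HM} and precomputed correlations \cite{Bea}. Finally we use Berkowitz's observation that every function is monotone on a slice of the cube \cite{Ber}, which also underlies \cite{GI}. We apply it to the \emph{observed} bits. This lets a fixed grid behave, with inverse polynomial probability, as if it had a second, adaptive round of measurements.

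We use the following notation.
\begin{itemize}
\item $\mathcal G$ is the measure grid, with $n$ bits and state $y\in\{0,1\}^n$.
\item $f$ is the target factor, $x_f$ its state, and $\mathcal G(f)$ the set of bits that it activates.
\item $N$ is a size parameter that tends to infinity. ``Polynomial'' and ``bounded'' refer to $N$.
\item $\F_2$ is the field with two elements. Sums of bits are taken in $\F_2$, and $\vee$ denotes OR.
\end{itemize}

\section{Definitions And Properties}

\subsection{Statistical definitions}

\subsubsection*{Grids}
Each bit of a grid has a set of factors, its \emph{parents}, and equals their OR. The factors are independent and have a common activation probability $p\in(0,1)$. The \emph{fan-in} is the largest number of parents of a bit. A \emph{sequence of grids} is indexed by $N$ and always has polynomially many bits and factors.

\subsubsection*{Identifiers}
An identifier is a possibly randomised map $g:\{0,1\}^n\to\{0,1\}$. Its recall, false alarm rate and error are
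\[
\psi=\PP(g=1\mid x_f=1),\qquad \nu=\PP(g=1\mid x_f=0),\qquad \err(g)=p(1-\psi)+(1-p)\nu .
\]
The ratio $\nu/\psi$ is the purity coefficient of \cite{Gou}, and smaller is better. We write $\err^*$ for the least error of any identifier and $\pi(y)=\PP(x_f=1\mid y)$ for the posterior. The signature $\bigwedge_{b\in\mathcal G(f)}y_b$ has recall $1$. We denote its false alarm rate by $\omega_f$.

\subsection{Efficient computation}

\emph{Efficient} means computed by randomised circuits of polynomial size. The circuits may depend on the grid, so firing graphs of polynomial size are efficient however they were trained. Real probabilities can be sampled with exponentially small error, which we ignore. $\NC^1$ is the non-uniform class of functions with circuits of polynomial size, fan-in two and logarithmic depth. One-wayness and pseudorandomness are meant against efficient adversaries, with negligible advantage.

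We use three published results. The reductions behind the first two are black-box, so they hold in this non-uniform setting.

\textbf{Fact 1} \cite{HRV,AIK}. If one-way functions exist in $\NC^1$, there is a pseudorandom generator that stretches its seed by one bit and in which each output depends on a bounded number of inputs.

\textbf{Fact 2} (\cite{IL}; see \cite{AIK} for the depth). Let $s$ be in $\NC^1$, let $u$ be uniform, and let $\delta>0$. Suppose that for every efficient $A$ and all large $N$, the pairs $(A(s(u)),s(u))$ and $(u,s(u))$ are at statistical distance at least $\delta$. Then one-way functions exist in $\NC^1$.

\textbf{Fact 3} \cite{Val2}. For all $m$ and $M$, the function ``at least $M$ of these $m$ inputs are true'' has a monotone formula of depth $O(\log m)$.

\subsection{Parity schemes}

A \emph{scheme} has a set $V$ of binary variables, some of which are \emph{terminals}, and an ordered list of \emph{checks}. A check $c$ is a sum of distinct variables, and $c(z)$ is its value at $z\in\F_2^V$. Variables and checks are both called \emph{sites}. A scheme has \emph{degree three} if each check contains at most three variables and each variable lies in at most three checks.

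Let $F$ be a set of faulty sites. A variable is \emph{exposed} if it belongs to $F$ or lies in a check of $F$. A check is \emph{sound} if neither it nor any of its variables belongs to $F$. An \emph{$F$-report} of $z$ is a vector $r$ with $r_c=c(z)$ for every sound check $c$.

A random set $F$ is \emph{$\varepsilon$-sparse} if $\PP(A\subseteq F)\le\varepsilon^{|A|}$ for every fixed set $A$.

\subsection{Blocks and programs}

\subsubsection*{Blocks}
Let factors have a small activation probability $\rho$, and fix an integer $L$. A \emph{cell} is a set of $2^L$ factors, indexed by \emph{states} in $\{0,1\}^L$. The grid contains their OR, the \emph{cell bit}. A \emph{block} of \emph{intensity} $\lambda$ consists of $\lceil\lambda/(2^L\rho)\rceil$ cells. Each of its factors has a \emph{value}, a fixed function of the first few bits of its state, which we call the \emph{seed}. The \emph{law} of the block is the law of the value of a uniform state.

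A block is \emph{empty} if no cell bit is $1$, \emph{single} if exactly one cell bit is $1$, and \emph{crowded} if some cell contains at least two active factors. Only the first two events are visible in the cell bits. For fixed $L$ and $\rho\to0$,
\begin{equation}\label{poisson}
\PP(\text{empty})\to e^{-\lambda},\qquad \PP(\text{single})\to\lambda e^{-\lambda},\qquad \PP(\text{crowded})\to0 .
\end{equation}
We will twice take $R=\lceil e^\lambda/\sqrt\lambda\rceil$ blocks of intensity $\lambda$. As $\lambda\to\infty$,
\begin{equation}\label{many}
Re^{-\lambda}\to0,\qquad R\lambda e^{-\lambda}\to\infty ,
\end{equation}
so that typically many of them are single and none is empty.

\subsubsection*{Programs}
A \emph{program} has binary variables $z$, \emph{sources} $e_i$, and an ordered list of \emph{queries}. A source is a short binary vector. Its \emph{type} consists of a law with dyadic probabilities and an intensity. A query $c(z,e)$ is a sum of variables and coordinates of sources, called its \emph{terms}. A vector-valued query stands for the list of its nonzero coordinate forms.

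\subsection{Properties}

The four properties below are proved in Appendix A.

\underline{Sparse sets}

\begin{itemize}
\item[(S1)] Let $F$ be $\varepsilon$-sparse, and fix disjoint clusters of size at most $\kappa$. The set $F^{(1)}$ of clusters that meet $F$ is $\kappa\varepsilon$-sparse. The set $F^{(2)}$ of clusters that contain at least two elements of $F$ is $(\kappa\varepsilon)^2$-sparse.
\item[(S2)] Let $F_j$ be $\varepsilon_j$-sparse, with arbitrary dependence, and let $\gamma_j>0$ satisfy $\sum\gamma_j\le1$. Then $\bigcup F_j$ is $(\sum_j\varepsilon_j^{\gamma_j})$-sparse.
\end{itemize}

\underline{Tree sharing}

Fix $D\ge1$, a finite field $\F$ of characteristic two, and $D+3$ distinct nonzero points of $\F$. Take the tree of arity $D+3$ and height $\lceil\log_2N\rceil$. A labelling of its nodes by $\F$ has \emph{degree $d$} if, at every internal node, some polynomial of degree at most $d$ takes the label of the node at $0$ and the labels of its children at the chosen points. Let $S_d(a)$ be the set of leaf vectors of such labellings with root label $a$. It is the coset $a\mathbf 1+S_d(0)$ of a linear space.

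Given a set of \emph{bad} leaves, call an internal node bad if at least two of its children are bad.
\begin{itemize}
\item[(T1)] If $P$ is a polynomial of degree at most $D$ and $X_s\in S_1(a_s)$, then $P(X_1,\dots,X_D)$, evaluated leaf by leaf, lies in $S_D(P(a_1,\dots,a_D))$.
\item[(T2)] A fixed decoder recovers $a$ from any vector that agrees with an element of $S_D(a)$ outside the bad leaves, provided the root is not bad.
\item[(T3)] If the root is not bad, the restriction of a uniform element of $S_1(a)$ to the bad leaves has a law that does not depend on $a$.
\item[(T4)] If the bad leaves are $\frac12(D+3)^{-2}$-sparse, the root is bad with probability at most $2^{-N}$.
\end{itemize}

\underline{Compilation}

Every scheme $\Sigma$ of polynomial size can be turned into a scheme $\Sigma^*$ of polynomial size and degree three, with the same terminals. Each check of $\Sigma^*$ is either \emph{static} or \emph{labelled} by a check of $\Sigma$. Each check $c$ of $\Sigma$ has a decoder $\Dec_c$ that reads only reports of static checks and of checks labelled $c$.

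For every $\xi>0$ there is $\varepsilon>0$, independent of $\Sigma$, with the following property. An $\varepsilon$-sparse set $F$ of sites of $\Sigma^*$ determines a $\xi$-sparse set $B$ of terminals and, except with probability $2^{-\Omega(N)}$, two efficiently computable maps $\Lambda$ and $\Pi$.
\begin{itemize}
\item[(C1)] $\Lambda$ is linear. It sends each assignment $\Delta$ of $\Sigma$ that vanishes on $B$ to an assignment of $\Sigma^*$ that vanishes on exposed variables and agrees with $\Delta$ on terminals. Static checks vanish at $\Lambda\Delta$. A check labelled $c$ takes at $\Lambda\Delta$ either the value $0$ for all $\Delta$, or the value $c(\Delta)$ for all $\Delta$.
\item[(C2)] $\Pi(z^*,r)$ is an assignment of $\Sigma$ that depends on $r$ only through its static entries, and $\Pi(z^*+\Lambda\Delta,r)=\Pi(z^*,r)+\Delta$. If $r$ is an $F$-report of $z^*$, then $\Pi(z^*,r)$ agrees with $z^*$ on the terminals outside $B$, and $\Dec_c(r)=c(\Pi(z^*,r))$ for every $c$.
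\end{itemize}

\underline{Realisation}

Fix finitely many types and $\xi>0$, and let $\rho$ be a small enough constant. Every program of polynomial size with these types is realised by a grid of polynomial size, bounded fan-in and activation probability $\rho$, in the following sense.

The factors form blocks of bounded size, each attached to one variable, source or query. Each source has a main block with its law and intensity, and we call the source empty or single if that block is. The bits consist of \emph{base bits}, which include all cell bits, and one \emph{group} of bits for each query.

The factors can be coupled with a triple $(\Theta,z,e)$. The side information $\Theta$ is efficiently samplable. It lists the number of active factors in each cell, a set of \emph{faulty} sources that includes the empty ones, and the values $e_i$ of the faulty sources. The nonempty faulty sources are $\xi$-sparse. Outside an event of probability $2^{-\Omega(N)}$ determined by $\Theta$, the following hold.
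\begin{itemize}
\item[(R1)] Given $\Theta$, the variables $z$ are uniform and the non-faulty sources have their prescribed laws, all independently. The main block of a single non-faulty source has exactly one active factor, and its value is $e_i$.
\item[(R2)] The base bits are an efficient function of $\Theta$. The group of $c$ is an efficient function of $\Theta$ and $c(z,e)$.
\item[(R3)] A fixed formula in the base bits and the group of $c$ returns $c(z,e)$ whenever every source in $c$ is single or faulty. It reads only bits whose parents lie in blocks attached to $c$ or to its variables and sources. If $c$ has at most $s$ terms, each occurring in at most $s$ earlier queries, the formula has depth $O(\log N+\log s)$. The implied constant does not depend on the program.
\end{itemize}

\section{Identification of Latent Factor}

\subsection{Procedure}

The procedure is the elimination rule for conjunctions \cite{Val}. It receives independent samples of $(y,x_f)$ and has two steps.
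\begin{itemize}
\item Keep the bits that equal $1$ in every sample with $x_f=1$.
\item Return their conjunction or the constant $0$, whichever makes fewer mistakes on the samples.
\end{itemize}

\subsection{Analysis of the algorithm}

The guarantee is elementary. The bound on $\err^*$ is the argument on totally disguised items from group testing \cite{Ald}.

\begin{theorem}\label{upper}
On any grid, given at least $2\epsilon^{-2}\ln(2^{n+2}/\delta)$ samples, the procedure returns with probability at least $1-\delta$ an identifier $g$ such that
\[
\err(g)\le\min\{p,(1-p)\omega_f\}+\epsilon\le\max\Big\{1,\frac{1-p}{p}\Big\}\,\err^*+\epsilon .
\]
\end{theorem}

\textbf{Proof.} The constant $0$ has error $p$, and the signature has error $(1-p)\omega_f$. The kept bits include $\mathcal G(f)$, and their conjunction accepts every positive sample. It therefore makes no more mistakes on the samples than the signature does. By Hoeffding's inequality, with probability at least $1-\delta$ the empirical errors of all $2^n+1$ candidates are within $\epsilon/2$ of their true errors. This gives the first inequality.

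Consider the event that every bit of $\mathcal G(f)$ has an active parent other than $f$. It has probability $\omega_f$ and is independent of $x_f$. On this event $y$ does not depend on $x_f$. Hence $\err^*\ge\min\{p,1-p\}\,\omega_f$, which gives the second inequality. Q.E.D.

\subsection{Limit of the generic case}

The main theorem says that an efficient identifier may be unable to improve on the purity of the signature, even when an almost perfectly pure identifier exists.

\begin{theorem}\label{main}
Assume that one-way functions exist in $\NC^1$. For all $p,\omega\in(0,1)$ and $\eta>0$ there is a sequence of grids, with activation probability $p$, bounded fan-in and a target $f$, such that:
\begin{itemize}
\item[(i)] $|\omega_f-\omega|\le\eta$ for all large $N$;
\item[(ii)] some identifier has $\nu\le\eta$ and $\psi\ge1-\omega-\eta$ for all large $N$;
\item[(iii)] every efficient identifier has $\nu\ge\omega\psi-\eta$ for all large $N$.
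\end{itemize}
\end{theorem}

Sections 4 and 5 prove this theorem. It leads to an exact characterisation.

\begin{theorem}\label{equiv}
Fix the activation probability $p\in(0,1)$. The following are equivalent.
\begin{itemize}
\item[(a)] One-way functions exist in $\NC^1$.
\item[(b)] For some $\delta>0$ and some sequence of grids, every efficient estimator $\hat\pi$ has $\E|\hat\pi(y)-\pi(y)|\ge\delta$ for all large $N$.
\end{itemize}
If $p<1/2$, they are also equivalent to each of the following.
\begin{itemize}
\item[(c)] For some $\delta>0$ and some sequence of grids, every efficient identifier has $\err\ge\err^*+\delta$ for all large $N$.
\item[(d)] For every $1\le C<(1-p)/p$ there are $\delta>0$ and a sequence of grids of bounded fan-in on which every efficient identifier has $\err\ge C\,\err^*+\delta$ for all large $N$.
\end{itemize}
\end{theorem}

\textbf{Proof.} (a)$\Rightarrow$(b). Apply Theorem \ref{main} with $\omega=1/2$ and $\eta=1/20$. Put $t=2p/(1+p)$ and $\gamma=p(1-p)/(1+p)$. Every identifier satisfies
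\[
\E[g(y)(\pi(y)-t)]=p(1-t)\psi-(1-p)t\nu=\gamma(\psi-2\nu).
\]
This is at most $2\gamma\eta$ for efficient $g$, and at least $\gamma(1/2-3\eta)$ for the identifier in (ii). The rule $g=\mathbf 1[\hat\pi>t]$ comes within $\E|\hat\pi-\pi|$ of the maximum. Hence $\E|\hat\pi-\pi|\ge\gamma/4$.

(b)$\Rightarrow$(a). Generate each factor by comparing a uniform $N$-bit number with $p$. The resulting map from uniform bits to $y$ is in $\NC^1$. Suppose an efficient $A$ achieves statistical distance below $\delta/4$ in Fact 2 for infinitely many $N$. Run it $O(\delta^{-2})$ times on $y$ and average the values of $x_f$. This estimates $\pi(y)$ with mean error at most $\delta/2+o(1)$, contrary to (b). So Fact 2 applies.

(a)$\Rightarrow$(d). Take $\omega=p/(1-p)$. By (iii), efficient identifiers have error at least $p-\eta$. By (ii), $\err^*\le p^2/(1-p)+\eta$. Now take $\eta$ and $\delta$ small.

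Finally (d) implies (c) with $C=1$. Also (c) implies (b), because the rule $\mathbf 1[\hat\pi>1/2]$ has error at most $\err^*+2\E|\hat\pi-\pi|$. Q.E.D.

\section{Case of rare factors}

We construct a disjunction of a few factors that the grid determines, but that no efficient observer can predict. We describe a program, then the switches that make part of it adaptive. We then analyse what unbounded and efficient observers learn.

\begin{theorem}\label{hidden}
Assume that one-way functions exist in $\NC^1$, and let $\omega\in(0,1)$ and $\eta>0$. For every small enough constant $\rho$ there is a sequence of grids, with activation probability $\rho$ and bounded fan-in, and a disjunction $h$ of a bounded number of factors, such that:
\begin{itemize}
\item[(i)] some function $\hat h$ has $\PP(\hat h(y)\ne h)\le\eta$ for all large $N$;
\item[(ii)] every efficient $g$ with values in $\{0,1\}$ has $|\E[g(y)(h-\omega)]|\le\eta$ for all large $N$.
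\end{itemize}
\end{theorem}

The proof occupies this section.

\subsection{Statistical modelling}

\subsubsection*{A local commitment}
Let $G$ be the generator of Fact 1. Let $w$ consist of a string $b\in\F_2^N$ and, for $i,j\le N$, a seed $s_{ij}$ and a string $u_{ij}$ of the output length of $G$. Define
\[
\Gamma(w)=\big((1+b_i)\,G(s_{ij})+b_i\,u_{ij}\big)_{i,j\le N}.
\]
Each output bit $\Gamma_j$ is a multilinear polynomial in $D$ bits of $w$, for a constant $D$. We also regard it as a polynomial over the field $\F$ of the tree sharing.

For uniform $w$, the pair $(\Gamma(w),b)$ is pseudorandom by a hybrid argument. On the other hand $\Gamma(w)$ determines $b$ except with probability $N2^{-N}$. Indeed, guess $b_i=0$ exactly when all $N$ strings with first index $i$ lie in the image of $G$.

\subsubsection*{Units}
The program contains $I$ disjoint \emph{units}, where $I$ is chosen below. Each unit has its own variables $w$. For each output $j$ of $\Gamma$ it has a tree with the following data.
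\begin{itemize}
\item For each of the $D$ arguments of $\Gamma_j$, a uniform element of $S_1(\text{that argument})$. Together they give a vector $X_j(\ell)\in\F^D$ at each leaf $\ell$.
\item A uniform element $U_j$ of $S_D(0)$.
\item At each leaf, $R=\lceil e^\lambda/\sqrt\lambda\rceil$ sources $(\alpha,\beta)$ of intensity $\lambda$. Under their law, $\alpha$ is uniform in $\F^D$ and $\beta=\Gamma_j(\alpha)$.
\end{itemize}
The vectors $X_j$ and $U_j$ are $\F_2$-linear in $w$ and in fresh variables, so they can be used in queries. Each source at leaf $\ell$ has a \emph{first query} $\delta$ and a \emph{second form}, namely
\[
\delta=\alpha+X_j(\ell)\qquad\text{and}\qquad \beta+U_j(\ell).
\]
A source is \emph{selected} if it is the first source at its leaf that is single and has $\delta=0$. The second form of a selected non-faulty source equals
\[
Y_j(\ell)=\Gamma_j(X_j(\ell))+U_j(\ell).
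\]
Our aim is to reveal the second forms of the selected sources and no others.

Call a leaf \emph{leaky} if it has a faulty source. Call it \emph{idle} if it is not leaky and has no selected source. Leaky and idle leaves are the bad leaves.

\subsubsection*{Payload}
Let $\theta$ be a small power of $1/2$. The program has $J=\theta^{-3}$ further sources, the \emph{payload}. Each is one bit, equal to $1$ with probability $\theta$, and has intensity $\lambda'=-\theta^2\ln(1-\omega)$. We define $h$ as the OR of all factors of value $1$ in their main blocks.

Regard the vector $e_P$ of payload values as an element of $\F_{2^N}$. With fresh variables $q_1,\dots,q_I\in\F_{2^N}$ and distinct nonzero points $\zeta_a$, give unit $a$ the share
\[
\sigma_a=e_P+\sum_{d=1}^I q_d\,\zeta_a^{\,d}.
\]

\subsubsection*{Choice of constants}
We choose $\lambda$ large and $\theta$ small, then $\xi$ small, then $\rho$ small. From now on we discard the exceptional event of the realisation.

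The bad leaves are a union of three sets. The leaves with an empty source are $R\,\PP(\text{empty})$-sparse. The leaves with a nonempty faulty source are $R\xi$-sparse by (S1). By (R1), the first queries of non-faulty sources are independent and uniform given $\Theta$. So the idle leaves are $(1-|\F|^{-D}\PP(\text{single}))^R$-sparse. By \eqref{poisson} and \eqref{many}, all three rates can be made as small as we wish. By (S2) and (T4), we can ensure that
\begin{equation}\label{roots}
\text{except with probability $2^{-\Omega(N)}$, no tree has a bad root.}
\end{equation}

Let $\mathcal E$ be the event that no main block of the payload has two active factors and no nonempty payload source is faulty. It is determined by $\Theta$, and for small $\rho$ it fails with probability at most $J\lambda'^2+J\xi$. Here $J\lambda'^2=\theta\ln^2(1-\omega)$.

Let $A$ be the number of nonempty payload sources, and put $\bar\omega=1-(1-\theta)^A$. The variable $A$ is binomial. Letting $\rho\to0$ and then $\theta\to0$, the mean of $\theta A$ tends to $-\ln(1-\omega)$ and its variance tends to $0$. So we can also ensure that
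\begin{equation}\label{payload}
\PP(\mathcal E^c)\le\eta/3,\qquad \E|\bar\omega-\omega|\le\eta/3 .
\end{equation}
On $\mathcal E$, by (R1), $h$ is the OR of the values $e_i$ of the nonempty payload sources.

\subsection{Switching strategy}

\subsubsection*{Control bits}
List the first queries before all other queries. By (R3), whether a given source is selected is computed by a formula of depth $O(\log N)$ in the base bits and the groups of first queries. The bits read by these formulas for unit $a$ are its \emph{control bits}. There are fewer than $N^{c_0}$ of them, for an integer $c_0$. Neither $c_0$ nor the depth bound depends on $I$ or on the later queries. We set $I=N^{2c_0+1}$.

Let $Z_a$ be the number of control bits of unit $a$ that equal $0$, and let $M_a$ be a most likely value of $Z_a$. Then $\PP(Z_a=M_a)\ge N^{-c_0}$. Call the unit \emph{under}, \emph{exact} or \emph{over} according as $Z_a<M_a$, $Z_a=M_a$ or $Z_a>M_a$.

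Control bits of different units have disjoint parents by (R3), so the $Z_a$ are independent. Put $T=\lfloor\sum_a\PP(Z_a>M_a)+IN^{-c_0}/2\rfloor$. By Hoeffding's inequality, except with probability $2^{-\Omega(N)}$,
\begin{equation}\label{count}
\#\{\text{over units}\}\le T<\#\{\text{over or exact units}\}.
\end{equation}

In an exact unit, a control bit equals $1$ if and only if at least $M_a$ of the other control bits equal $0$. Push the negations of each selection formula to its inputs, make this substitution, and use Fact 3. The result is a \emph{monotone} formula in the statements ``this control bit is $0$''. It agrees with selection whenever the unit is exact. The conditions $Z_a\ge M_a$ and $Z_a>M_a$ have such formulas too. All these formulas have depth at most some $H=O(\log N)$ that is known in advance.

\subsubsection*{Switches}
To \emph{switch} a query by a control bit, add the parents of the control bit to every bit in the group of the query. If the control bit is $0$, the group is unchanged and we say that the query is \emph{on}. Otherwise the group is identically $1$. Switching at most doubles the fan-in. We can also leave a query permanently on, or turn it permanently off by deleting its group.

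To \emph{release} a linear form $K$ under a monotone formula $\Phi$, we use the sharing of \cite{BL}. Take the complete binary tree of depth $2H$ with alternating AND and OR levels, and give $K$ to the root. An OR node passes its form to both children. An AND node passes a fresh variable $u$ to one child, and its own form plus $u$ to the other. The forms at the leaves become queries. Any monotone formula of depth at most $H$ is obtained by putting inputs or constants on the leaves, and we switch the queries accordingly.

If $\Phi$ is true, $K$ is a sum of queries that are on. If $\Phi$ is false, the joint law of the queries that are on does not depend on $K$. Both claims follow by induction on the tree: at a false AND node, one child hides its form and the form of the other is uniform. Thus the queries that are on can be sampled efficiently from $K$ in the first case, and from nothing in the second.

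\subsubsection*{The final grid}
For each unit $a$, with string $b_a$, we release:
\begin{itemize}
\item the second form of each source, under its monotone selection formula;
\item $\sigma_a+b_a$, under the condition $Z_a\ge M_a$;
\item $\sigma_a$, under the condition $Z_a>M_a$.
\end{itemize}
We also add a query for each $q_d$, permanently on if $d>T$ and permanently off otherwise. Given the public $q_d$, any $T+1$ shares determine $e_P$, and any $T$ shares are independent of it \cite{Sha}.

This construction is not circular. The program depends on $I$ and $H$, but not on the formulas, the $M_a$ or $T$. We realise it first. That fixes the control bits and their law, hence the $M_a$ and $T$. We set the switches last, and they do not alter any control bit.

\subsection{Evaluation of bits}

We prove (i). Assume \eqref{roots}, \eqref{count} and $\mathcal E$. Assume also that $\Gamma(w_a)$ determines $b_a$ in every unit. On $\mathcal E$ every payload source is single or empty, so by (R3) the queries that involve $e_P$ can be read when they are on.

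An over unit gives $\sigma_a$ directly. In an exact unit, the observer reads the second form of each selected source. This gives $Y_j(\ell)$ at every leaf that is not bad. By (T1), $Y_j\in S_D(\Gamma_j(w_a))$, so (T2) recovers $\Gamma(w_a)$. Exhaustive search then gives $b_a$, and the released form $\sigma_a+b_a$ gives $\sigma_a$.

By \eqref{count} the observer holds at least $T+1$ shares and recovers $e_P$. The cell bits show which payload sources are nonempty, so the observer obtains $h$. The probability of failure is at most $\eta/3+2^{-\Omega(N)}$.

\subsection{Identification by efficient observers}

We prove (ii). By (R2) and the property of releases, $y$ can be sampled efficiently from $\Theta$, the first queries, the public $q_d$, and the forms whose release conditions are true.

Let $\Theta'$ consist of $\Theta$, all first queries, and the values $X_j(\ell)$ at leaky leaves. It determines the control bits. The leaky leaves are determined by $\Theta$, and by \eqref{roots} we may assume that they make no root bad.

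Given $\Theta$, the values at leaky leaves are independent of the $w_a$ by (T3). The first queries of faulty sources are functions of these values and $\Theta$. The other first queries are uniform and independent of all variables and of the payload. Hence, given $\Theta'$, the $w_a$, the $q_d$ and the non-faulty payload values are still independent with their original laws. Moreover $\Theta'$ can be sampled efficiently by using $w_a=0$.

Given $\Theta'$, the released second forms of unit $a$ can be sampled as follows.
\begin{itemize}
\item If the unit is not exact, draw $w_a$. Draw the $X_j$ conditionally on their values at leaky leaves, which is linear algebra, and draw the $U_j$. For non-faulty sources put $\alpha=\delta+X_j(\ell)$ and $\beta=\Gamma_j(\alpha)$. This determines every second form.
\item If the unit is exact, $\Gamma(w_a)$ suffices. By (T1), given $\Theta'$, $w_a$ and the $X_j$, the vectors $Y_j$ are independent and uniform in $S_D(\Gamma_j(w_a))$. Only the second forms of selected sources are released. For a non-faulty source the form is $Y_j(\ell)$. For a faulty source it is $\beta+Y_j(\ell)+\Gamma_j(X_j(\ell))$, and both $\beta$ and $X_j(\ell)$ are in $\Theta'$.
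\end{itemize}

We conclude that $y$ can be sampled efficiently, with the correct joint law with $\Theta'$ and $e_P$, from
\[
\Theta',\qquad (q_d)_{d>T},\qquad (\sigma_a)_{a\text{ over}},\qquad \big(\Gamma(w_a),\,\sigma_a+b_a\big)_{a\text{ exact}} .
\]
Let $h_0$ be the OR of the values of the nonempty payload sources, and consider
\[
W=\mathbf 1_{\mathcal E}\;g(y)\,(h_0-\bar\omega).
\]
Given $I$ independent pairs $(\Gamma(w_a),b_a)$, one can sample $W$ efficiently: draw $\Theta'$, $e_P$ and the $q_d$, and use the given pairs in the exact units. Replace the pairs by uniform strings. By pseudorandomness and a hybrid argument, $\E W$ changes by $o(1)$.

After the replacement, the data of the exact units are uniform and independent of everything else. By \eqref{count} there are at most $T$ over units, so $y$ is independent of $e_P$ given $\Theta'$. On $\mathcal E$ we have $\E[h_0\mid\Theta']=\bar\omega$. Hence $|\E W|\le2^{-\Omega(N)}$ after the replacement, and $\E W=o(1)$ before it. Since $h=h_0$ on $\mathcal E$, \eqref{payload} gives
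\[
|\E[g(y)(h-\omega)]|\le|\E W|+\PP(\mathcal E^c)+\E|\bar\omega-\omega|\le2\eta/3+o(1).
\]
This proves Theorem \ref{hidden}. Q.E.D.

\section{Case of an arbitrary activation probability}

We now prove Theorem \ref{main}. We attach the target to the hidden disjunction, and then replace each rare factor by several factors of probability $p$.

\subsection{Statistical modelling}

Apply Theorem \ref{hidden} with accuracy $\eta/2$ and $\rho=p^d$, for a large constant $d$. Add a target $f$ of probability $p$ and one bit $y_0=x_f\vee h$. Call the result the old grid.

Replace each factor $\varphi\ne f$ by $d$ factors of probability $p$, and regard $\varphi$ as active when all $d$ are active. Replace each old bit by one new bit for every way of choosing one of the $d$ factors for each of its parents other than $f$. The new bit is the OR of the chosen factors, together with $f$ if $f$ was a parent. The fan-in is unchanged. Since it is bounded, the size grows by a bounded factor.

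\subsection{Evaluation of bits}

By distributivity, each old bit is the conjunction of its new bits. In particular the signature of $f$ equals $y_0$.

Conversely, the new state can be sampled from the old one. For each $\varphi$, draw independently a pattern of $d$ Bernoulli$(p)$ bits, conditioned not to be all ones. Let the $d$ factors follow this pattern if $\varphi$ is inactive, and be all active otherwise. This gives them the correct law. Each new bit is then the OR of its old bit and the chosen coordinates of the patterns, and the patterns are independent of all old factors.

So the two grids allow the same pairs $(\psi,\nu)$, both for arbitrary identifiers and, up to exponentially small error, for efficient ones.

\subsection{Identification of factors}

It remains to argue on the old grid. We have $\omega_f=\PP(h=1)$, so Theorem \ref{hidden}(ii) with $g=1$ gives $|\omega_f-\omega|\le\eta/2$. This proves (i).

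The identifier $y_0(1-\hat h(y))$ has $\nu=\PP(h=1,\hat h=0)\le\eta/2$ and $\psi=\PP(\hat h=0)\ge1-\omega-\eta$. This proves (ii).

Let $g(y,y_0)$ be efficient. Its recall is $\psi=\E\,g(y,1)$, and Theorem \ref{hidden}(ii) gives
\[
\nu=\E\,g(y,h)\ge\E[g(y,1)\,h]\ge\omega\psi-\eta/2 .
\]
This proves (iii), and Theorem \ref{main} follows. Q.E.D.

\section{Discussion}

For independent factors, the question of \cite{Gou} has a sharp answer. If $p\ge1/2$, an easily learned conjunction is Bayes optimal on every grid. If $p<1/2$ and one-way functions exist in $\NC^1$, its ratio $(1-p)/p$ is the best that any efficient identifier can guarantee, whatever its architecture and however many labels it sees. If they do not exist, then on every sequence of grids, small identifiers come arbitrarily close to the Bayes error for infinitely many sizes.

The proof also has a cryptographic reading. Take $p=1/2$ in Theorem \ref{equiv}. Any one-way function in $\NC^1$ then yields a distributionally one-way function in which every output is an OR of a bounded number of uniform input bits. Finding some preimage of such a function is trivial, since one can set to $1$ every input that feeds no zero output. Finding a typical preimage is hard.

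The result has limits. Our grids are designed, their fan-in is a very large constant, and some factors activate polynomially many bits. The theorem concerns one target, and does not address recovery of all factors at once. It would be interesting to find the least fan-in at which hardness appears, and to decide whether a similar theorem holds for randomly wired grids.

\newpage
\begin{center}\LARGE\textbf{Appendices}\end{center}
\appendix

\section{Properties}

\underline{Sparse sets}

\textbf{Proof.} For (S1), take a union bound over the choice of one element, or two elements, in each cluster of a given set of clusters.

For (S2), if $A\subseteq\bigcup F_j$, then $A$ has a partition into sets $A_j\subseteq F_j$. For a fixed partition, let $P$ be the probability of this event. Then $P\le\varepsilon_j^{|A_j|}$ for each $j$, so $P\le\prod_jP^{\gamma_j}\le\prod_j\varepsilon_j^{\gamma_j|A_j|}$. Summing over partitions gives the claim. Q.E.D.

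\medskip
\underline{Tree sharing}

\textbf{Proof.} For (T1), apply $P$ to the labels at every node. Substituting polynomials of degree at most one into $P$ gives a polynomial of degree at most $D$.

For (T2), evaluations of polynomials of degree at most $D$ at $D+3$ points form a code of distance three. Decode upwards from the leaves, correcting one error at each node. By induction, every node that is not bad receives its correct label.

For (T3), it suffices to find an element of $S_1(1)$ that vanishes on the bad leaves, since its multiples translate the cosets into each other. Label the root by $1$. At a node that is not bad, use a polynomial of degree at most one that takes the node's label at $0$ and vanishes at the bad child, if there is one. Label the whole subtree of a bad node by $0$.

For (T4), let $\varepsilon$ be the sparsity of the bad nodes at some height. By (S1), the quantity $(D+3)^2\varepsilon$ is squared from each height to the next. Q.E.D.

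\medskip
\underline{Compilation}

\textbf{Proof.} We use three transformations. Each replaces every old site by a \emph{cluster} of new sites. Checks in the cluster of a variable are static. Checks in the cluster of a check inherit its label, or are static if it was static. Initially each check is its own label.

Let $F$ be a set of new sites. We identify old sites with their clusters, and for each transformation we name two sets among $F^{(1)}$ and $F^{(2)}$, the \emph{leak set} and the \emph{error set}. We verify two statements.
\begin{itemize}
\item A lift $\Lambda$ is defined on the old assignments $\Delta$ that vanish on the variables exposed by the leak set and on the terminals in $F^{(1)}$. The lifted assignment vanishes on the variables exposed by $F$ and keeps the terminal values. Checks in the cluster of a variable vanish on it. Each check in the cluster of $c$ equals identically $0$ or identically $c(\Delta)$.
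\item A decoder sends every $F$-report $r$ of a new assignment $z$ to a report, for the error set, of an old assignment $\Pi(z,r)$. This assignment keeps the values of the terminals outside $F^{(1)}$.
\end{itemize}
In the formulas below, $\Pi$ uses only static reports, and adding a lift of $\Delta$ to $z$ adds $\Delta$ to $\Pi$. This remains true when $\Lambda$ and $\Pi$ are built from different sets $F$.

\emph{Split.} A variable $v$ that lies in $d$ checks becomes $v_0,\dots,v_d$, with checks $v_{j-1}+v_j$. The copy $v_j$ is reserved for the $j$th check that contains $v$. If $v$ is a terminal, the new terminal is $v_0$. A check $c$ with reserved copies $x_1,\dots,x_s$ becomes auxiliary variables $a_1,\dots,a_{s-1}$ and checks $x_j+a_{j-1}+a_j$, where $a_0$ and $a_s$ are omitted. The result has degree three.

Both sets are $F^{(1)}$. The lift gives $\Delta_v$ to every copy of $v$ and sets $a_j=x_1+\dots+x_j$. A fault in the cluster of $v$ forces $\Delta_v=0$, and a fault in the cluster of $c$ forces $\Delta=0$ on the variables of $c$. So the lift vanishes on exposed variables. We put $\Pi_v=v_0$. The decoder of $c$ adds the reports in the cluster of $c$ and those on the paths from each $v_0$ to the reserved copy. These checks are sound if $c$ is.

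\emph{Repeat} applies to a scheme of degree three. A variable $v$ becomes $v^1,\dots,v^{15}$, with all the checks $v^j+v^k$ for $j<k$. The new terminal is $v^1$. A check $c$ becomes the $15$ checks $c^j=\sum_{v\in c}v^j$. The leak set is $F^{(1)}$, and the lift gives $\Delta_v$ to every copy.

The error set is $F^{(2)}$. For each $v$, the decoder finds the largest index $i_v$ for which there are offsets $(o_v^j)_{j\ne i_v}$ such that $o_v^j+o_v^k$ is the report of $v^j+v^k$ for all $j,k\ne i_v$. It normalises the first offset to $0$, and sets undefined offsets to $0$. It decodes $c$ as the majority over $j$ of $r_{c^j}+\sum_{v\in c}o_v^j$.

Suppose $v\notin F^{(2)}$. Then there is an index $i'_v$ such that the other copies, and the checks between them, are not in $F$. So the search succeeds, and $v^j+o_v^j$ is the same for all $j\notin\{i_v,i'_v\}$. Define $\Pi_v=v^j+o_v^j$ with the least such $j$. For $v\in F^{(2)}$ put $\Pi_v=v^1$. If $c$ is sound for $F^{(2)}$, at most $3\cdot2+1=7$ of the $15$ votes differ from $c(\Pi)$, so the majority is correct. If the cluster of $v$ has no fault, then $i_v=15$ and $\Pi_v=v^1$.

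\emph{Share} also applies to a scheme of degree three. A variable $v$ becomes $v^1,\dots,v^5$. A terminal $v$ receives in addition a new terminal $v^0$ and the check $v^0+v^1+\dots+v^5$. A check $c$ becomes auxiliary variables $a_{jk}=a_{kj}$, for $1\le j<k\le5$, and five checks
\[
c^j=\sum_{v\in c}v^j+\sum_{k\ne j}a_{jk}.
\]
The error set is $F^{(1)}$. Let $o_v$ be the report of the terminal check, or $0$ if $v$ is not a terminal. Put $\Pi_v=v^1+\dots+v^5+o_v$, and decode $c$ as $\sum_jr_{c^j}+\sum_{v\in c}o_v$. The auxiliary variables cancel, so sound checks are decoded correctly. For a terminal without faults, $\Pi_v=v^0$.

The leak set is $F^{(2)}$. Say that a faulty site $v^j$, $c^j$ or $a_{jk}$ with $j<k$ \emph{spoils} the index $j$ in its cluster. If $v$ is not exposed by $F^{(2)}$, the clusters of $v$ and of its checks contain at most four faults in total. Choose an index $j(v)\in\{1,\dots,5\}$ that is spoiled in none of them. For each $c\notin F^{(2)}$, choose an index $j(c)$ that is not spoiled in its cluster.

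The lift starts from zero and gives $\Delta_v$ to $v^{j(v)}$, and to $v^0$ if it exists. In the cluster of $c$, it adds $\Delta_v$ to $a_{j(v)j(c)}$ for each unexposed $v\in c$ with $j(v)\ne j(c)$. Then $c^{j(c)}$ equals $c(\Delta)$ and the other $c^j$ vanish. Only unspoiled indices carry nonzero values. Also $\Delta$ vanishes on terminals in $F^{(1)}$ and on the variables of checks in $F^{(2)}$. Hence the lift vanishes on exposed variables.

\emph{Composition.} To obtain $\Sigma^*$, apply Split once, and then $\lceil\log_2N\rceil$ rounds of Repeat, Split, Share, Split. In these rounds the clusters have size at most an absolute constant $\kappa$, so $\Sigma^*$ has polynomial size.

Starting from $F$, pass back through the transformations along two separate chains, one of leak sets and one of error sets. In each round, each chain applies $F\mapsto F^{(2)}$ once and $F\mapsto F^{(1)}$ three times. By (S1), a round turns sparsity $\varepsilon'$ into at most $\kappa^8\varepsilon'^2$. Suppose $u=\kappa^8\varepsilon\le1/2$. After $i$ rounds both sets are $\kappa^{-8}u^{2^i}$-sparse. After all rounds they are $2^{-N}$-sparse, hence empty except with probability $2^{-\Omega(N)}$. In that case the initial Split has no faults.

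Let $B$ be the set of terminals whose cluster meets one of the two chains at some step. The round numbered $i\ge0$ contributes eight sets, each $u^{2^i}$-sparse. Apply (S2) with weights $(2/3)^i/24$. It shows that $B$ has sparsity at most
\[
\sum_{i\ge0}8\,u^{(4/3)^i/24},
\]
which is at most $\xi$ for small $\varepsilon$.

Now compose the lifts, the maps $\Pi$ and the decoders. At each step the decoder of a check reads only its own cluster and the clusters of its variables. So decoded reports of static checks depend only on static reports, and (C1) and (C2) follow.

We record two further facts. The decoder $\Dec_c$ involves only sites that descend from $c$ and its variables. Each step after the first uses a bounded number of reports per check, and the first uses a sum of $O(s^2)$ reports when $c$ has at most $s$ variables, each in at most $s$ earlier checks. So $\Dec_c$ has depth $O(\log N+\log s)$. Q.E.D.

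\medskip
\underline{Realisation}

\textbf{Proof.} \emph{Links.} A link joins $d\le3$ blocks and uses one coordinate of the value of each, called its \emph{port}. In the state of each of these blocks we reserve $m$ bits for the link, the \emph{masks}. A factor then has $m+1$ shares for the link. Shares $1,\dots,m$ are its masks, and share $0$ is its port plus the sum of its masks.

For each $j\in\{0,\dots,m\}$ and each $\tau\in\F_2^d$ of odd weight, the link has one grid bit. Its parents are, for $k=1,\dots,d$, the factors of the $k$th block whose share $j$ differs from $\tau_k$. The \emph{reading} of the link is the parity of the number of its bits that equal $0$.

Suppose that each block has exactly one active factor, and let $u_j\in\F_2^d$ collect their shares of index $j$. The bit $(j,\tau)$ is $0$ exactly when $u_j=\tau$. So the link shows $u_j$ when $u_j$ has odd weight, and otherwise shows only that the weight is even. In particular the reading is the sum of the ports.

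\emph{The grid.} Regard the program as a scheme $\Sigma$, with one terminal for each coordinate of each source, and compile it into $\Sigma^*$. Give each variable of $\Sigma^*$ a set of $R_0=\lceil e^{\lambda_0}/\sqrt{\lambda_0}\rceil$ \emph{inner} blocks of intensity $\lambda_0$, whose value is a one-bit seed. For each check of $\Sigma^*$, create a link for every choice of one block per variable. Link each coordinate of the main block of a source to every block of its terminal.

The group of $c$ consists of the links of the checks labelled $c$. All other bits are base bits. An inner block is attached to the variable, source or query from which its variable descends. Each block lies in a bounded number of links, so a bounded state length $L$ suffices. The blocks have bounded size, and the fan-in is bounded.

\emph{Faults.} Generate the factors as follows. First draw the number of active factors in every cell. For each block, draw a uniform state, its \emph{leader}. If the block is nonempty, activate that state in its first nonempty cell. Then draw the remaining active factors, the \emph{followers}. Unless the block is crowded, they are independent of the leader.

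For each link define $u_0,\dots,u_m$ from the leaders. Let $\Xi$ consist of all cell counts and the parities of $u_1,\dots,u_m$ for all links. It is independent of the seeds of the leaders. Call a link \emph{bare} if these $m$ parities are all odd, which has probability $2^{-m}$. Call it \emph{safe} if it is not bare and none of its blocks is empty or crowded.

Put a variable in $F$ if one of its blocks is empty or crowded, or if none is single. Put a check in $F$ if one of its links is bare or one of its variables is in $F$. Take $\lambda_0$ large, then $m$ large, then fix $L$, then take $\rho$ small. By \eqref{poisson} and \eqref{many}, each site is in $F$ with probability at most $\varepsilon^{10}$, for any prescribed $\varepsilon$. A site shares a variable with at most nine others, and sites with disjoint variables fail independently. Hence $F$ is $\varepsilon$-sparse. The compilation now gives $B$, $\Lambda$ and $\Pi$, outside an exceptional event determined by $\Xi$.

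Call a source faulty if its main block is empty or crowded, one of its links is bare, or one of its terminals lies in $F\cup B$. By (S1) and (S2), the constants can be chosen so that the nonempty faulty sources are $\xi$-sparse. Note that an unsafe link belongs either to a check in $F$ or to a faulty source.

\emph{Decoding.} For each variable of $\Sigma^*$, use its first single block, or its first block if none is single. Let $z^*$ collect the values of the leaders of these blocks. Let $r$ collect the readings of the links between them. Then $r$ is an $F$-report of $z^*$. Let $t_i$ collect the readings of the links from source $i$ to the chosen blocks of its terminals.

Write $\Pi(z^*,r)=(z,x)$, where $x_i$ is the part on the terminals of source $i$. Define $e_i$ as the value of the leader if the source is not faulty, and as $x_i+t_i$ if it is faulty. By (C2), the identity $e_i=x_i+t_i$ also holds for single non-faulty sources. Under the hypothesis of (R3), therefore,
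\[
c(z,e)=\Dec_c(r)+c(0,t).
\]
Each entry of $r$ and $t$ depends on a bounded number of grid bits. With the two facts recorded at the end of the previous proof, this gives (R3).

\emph{Coupling.} Let $\Theta$ be a complete dummy sample of $\Xi$, the leaders and the followers. Let $(z^0,e^0)$ be the values that it defines. On the exceptional event we use the dummy sample as the real one. Otherwise we modify it in three steps.
\begin{enumerate}
\item Redraw the seed of the leader of each non-faulty source, obtaining a value $e_i$. Let $\Delta$ equal $e_i+e_i^0$ on the terminals of these sources and $0$ on the other terminals. Let it be uniform and independent on the variables of the program.
\item Add $(\Lambda\Delta)_v$ to the value of the leader of every block of each variable $v$.
\item Consider a safe link. Let $\chi\in\F_2^d$ be the change in its ports, and let $s$ be the parity of $\chi$. Take the first $j\ge1$ for which $u_j$ has even weight. Add to $u_j$ the even-weight vector $\chi+(s,0,\dots,0)$, by changing the masks of the leaders.
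\end{enumerate}
By (C1), the ports of unsafe links do not change. The leaders of empty or crowded blocks do not change at all.

The result has the correct law. Indeed, $\Xi$ is unchanged, and the seeds of the sources remain independent and uniform. Condition on $\Xi$, on the old and new seeds of the sources, and on $\Delta$. Steps 2 and 3 then translate the inner values and the masks by fixed vectors that preserve the parities recorded in $\Xi$. So these stay uniform subject to those parities. Finally, the conditional law of the followers involves only the leaders of crowded blocks, which are unchanged.

The bits of an unsafe link are the same as in the dummy sample. In a safe link, $u_j$ stays of even weight, so its change is invisible. The vector $u_0$ changes by $(s,0,\dots,0)$, and nothing else changes. Thus the bits of a link are an efficient function of $\Theta$ and $s$.

For the link of a source, both ports change by the same amount, so $s=0$. For a static check $s=0$ by (C1). So the base bits are those of the dummy sample. By (C2), the real values are then $(z,e)=(z^0,e^0)+\Delta$, which gives (R1). For a check labelled $c$, (C1) shows that $s$ is either $0$ or $c(\Delta)=c(z,e)+c(z^0,e^0)$, and $\Theta$ determines which. This gives (R2). Q.E.D.

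\end{document}
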